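# THE NUMBER OF EVALUATIONS NEEDED FOR FINDING GLOBAL MINIMIZERS OF AN EXACT PENALTY FUNCTION WITH MANY REGULAR POLYNOMIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the approach of Ge [1] can be improved. In that approach a constrained global minimizer is sought through the exact penalty function

$$F(x)=f(x)+\sum_{i=1}^{m'}\mu_i|c_i(x)|+\sum_{i=m'+1}^{m}\mu_i\max(0,-c_i(x)). \tag{0.1}$$

We count the exact evaluations of $F$ needed to minimize it within $\varepsilon$ over a cube of fixed dimension $n\ge2$. The $c_i$ are polynomials of degree at most $d$ with uniformly regular zero sets, $f$ is of class $C^s$ with $s>d$, and the data are normalized. Suppose $m$ is at least $\varepsilon^{-n/2}$ and at most polynomial in $1/\varepsilon$. Then, up to logarithmic factors, the optimal number is $\varepsilon^{-n/2}$ for deterministic methods and

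$$\varepsilon^{-\max\{n/s,\;2n/(n+3)\}} \tag{0.2}$$

for randomized methods. Thus, for a sufficiently smooth objective, randomization brings the exponent below 2 in every dimension. The lower bounds with exponents $n/2$ and $2n/(n+3)$ hold already for a concave quadratic objective and linear inequality constraints.

## § 1. Introduction

Ge [1] treats the problem

$$\min_x f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (1\le i\le m'),\qquad c_i(x)\ge0\ \ (m'<i\le m) \tag{1.1}$$

by minimizing in turn the function (0.1) and the filled function

$$P(x,r,\rho)=\frac1{r+F(x)}\exp(-\|x-x_1^*\|^2/\rho^2), \tag{1.2}$$

where $x_1^*$ is the current local minimizer. Other global methods have since been applied to exact penalty functions; see for instance [2]. The function $P$ depends on the problem only through $F$. We therefore ask how many evaluations of $F$ are needed when the filled function, its parameters, the initial points and the local solver may all be replaced.

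Let $\Omega=[-1,1]^n$ and $\Omega'=[-2,2]^n$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^s}$ are taken over $\Omega'$. Fix integers $n\ge2$ and $s>d\ge1$, and a number $0<\gamma\le1/(4\sqrt n)$. We assume that the $c_i$ are polynomials of degree at most $d$, that $\mu_i>0$, and that

$$\|c_i\|_\infty\le1,\qquad |c_i(x)|+\|\nabla c_i(x)\|\ge\gamma\quad(x\in\Omega'), \tag{1.3}$$

$$\|f\|_{C^s}+\sum_i\mu_i\le1. \tag{1.4}$$

Every affine function with $\|c\|_\infty=1$ satisfies (1.3). Different constraint surfaces may touch or coincide. Condition (1.4) is obtained by dividing $F$ by a constant, so $\varepsilon$ is a relative accuracy.

Let $N_{\rm det}$ and $N_{\rm ran}$ be the optimal numbers of evaluations for deterministic and randomized methods, and put $\sigma=\min\{s,(n+3)/2\}$. For small $\varepsilon$ and $m\ge\varepsilon^{-n/2}$ we prove

$$C^{-1}\varepsilon^{-n/2}\le N_{\rm det}\le C\varepsilon^{-n/2}\log(1/\varepsilon), \tag{1.5}$$

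$$\frac{\varepsilon^{-n/\sigma}}{C\log(1/\varepsilon)}\le N_{\rm ran}\le C\varepsilon^{-n/\sigma}\log^{n-1}(1/\varepsilon)\,\log(m/\varepsilon). \tag{1.6}$$

The upper bounds hold for every $m\ge1$.

Without constraints the optimal order is $\varepsilon^{-n/s}$, and randomization does not improve it [3, 4]; see also [5]. Piecewise smooth functions with unknown pieces are treated in [6], for convex minimization and for stationarity.

Two other lines of work are closer to (1.6). One recovers the terms of a sum of ReLU functions from jumps of the gradient along lines [7, 8], at a cost polynomial in the number of terms. We use this idea, but sample the jumps, so that $m$ enters only through its logarithm. The other is the approximation of zonoids by zonotopes [9, 10, 11]. There $\varepsilon^{-2n/(n+3)}$ is the number of terms needed to approximate a *given* sum of absolute values of affine functions. Our variance estimate (3.9) follows the idea of those works. In our problem the terms are unknown and may be curved, and (1.5) shows that the existence of a short approximation does not make it cheap to find.

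Section 2 proves the lower bounds. Section 3 gives the algorithms, and Section 4 concludes. Throughout, $C$, $C_0,C_1,\dots$ and the constants in $O(\cdot)$ depend only on $n,d,s,\gamma$, and $\varepsilon$ is sufficiently small in terms of these.

## § 2. The Lower Bounds for the Global Minimization of a Penalty Function

**Definition 1.** *$\mathcal F_m$ is the set of functions (0.1) with at most $m$ constraints which satisfy the assumptions of Section 1. A member of $\mathcal F_m$ is called simple if $f$ is a concave quadratic, all constraints are linear inequalities, and some minimizer of $F$ over $\Omega$ is feasible.*

For a simple function the penalty is exact, in the sense that $\min_\Omega F$ is the optimal value of (1.1) on $\Omega$.

**Definition 2.** *A method of cost $N$ evaluates $F$ at no more than $N$ adaptively chosen points of $\Omega'$ and returns $\hat x\in\Omega$. It succeeds if $F(\hat x)\le\min_\Omega F+\varepsilon$. $N_{\rm det}$ is the least cost of a deterministic method which succeeds on every $F\in\mathcal F_m$. $N_{\rm ran}$ is the least cost of a randomized method which succeeds on each $F\in\mathcal F_m$ with probability at least $2/3$.*

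In this section an evaluation may also return $\nabla F(x)$ whenever it exists. The algorithms of Section 3 use values only.

**Lemma 1.** *Suppose $F=f_0+\sum_{i=1}^m w_i|\ell_i|$, where $f_0$ is a concave quadratic, the $\ell_i$ are nonconstant affine functions, $w_i>0$, and $\|f_0\|_\infty+\sum w_i\|\ell_i\|_\infty\le M$. Then $F/(CM)$ is a simple member of $\mathcal F_m$.*

*Proof.* Let $x^*$ minimize $F$ over $\Omega$. Rescale the $\ell_i$ and choose their signs so that $\|\ell_i\|_\infty=1$ and $\ell_i(x^*)\ge0$. Then

$$F=\Big(f_0+\sum w_i\ell_i\Big)+\sum2w_i\max(0,-\ell_i),$$

and $x^*$ is feasible. Division by $CM$ gives (1.4). ∎

The next lemma represents a narrow well by a continuum of constraints. Put $R=2\sqrt n$.

**Lemma 2.** *Fix a smooth radial function $\beta$, supported in the unit ball, with $\beta(0)=1$. There is $\kappa>0$ such that for all $z\in\Omega$ and $0<t\le1$,*

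$$-\kappa t^2\beta\Big(\frac{x-z}{t}\Big)=f_0(x)+\int_{S^{n-1}\times[-R,R]}|a^Tx-b|\,d\nu(a,b),\qquad x\in\Omega'. \tag{2.1}$$

*Here $f_0$ is a concave quadratic with $\|f_0\|_\infty\le C$, and $\nu$ is an absolutely continuous positive measure of mass at most $C$.*

*Proof.* Let $da$ be the uniform probability measure on the sphere. Fourier inversion in polar coordinates gives $\beta(x)=\int\varphi(a^Tx)\,da$, where $\varphi(u)$ is a constant multiple of

$$\int_0^\infty\hat\beta(ve_1)\cos(vu)\,v^{n-1}\,dv.$$

Hence $\varphi''$ is bounded. Put $\kappa=1/\sup|\varphi''|$ and

$$\psi_a(u)=u^2-\kappa t^2\varphi\big((u-a^Tz)/t\big).$$

Then $1\le\psi_a''\le3$. On $[-R,R]$ the function $\psi_a(u)-\frac12\int_{-R}^R\psi_a''(b)|u-b|\,db$ is affine. Substitute $u=a^Tx$ and integrate over $a$. This gives (2.1) with $d\nu=\frac12\psi_a''(b)\,db\,da$ and with $f_0$ equal to $-\|x\|^2/n$ plus an affine function. The other two terms of (2.1) are bounded by $C$ on $\Omega'$, and hence so is $f_0$. ∎

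**Theorem 1.** *A deterministic method of cost $N$ which succeeds on all simple members of $\mathcal F_m$ satisfies*

$$N+2\ge C^{-1}\min\{m,\varepsilon^{-n/2}\}. \tag{2.2}$$

*Proof.* Answer every evaluation by the value $0$ and the gradient $0$. Let $x_1,\dots,x_N$ be the points evaluated and $x_{N+1}$ the point returned. By comparison of volumes, some $z\in\Omega$ has distance greater than $t=C^{-1}(N+1)^{-1/n}$ from all of them. The left side of (2.1) then vanishes near every $x_j$.

Richter's theorem [12] states that, for a finite positive measure and $q$ integrable functions, there is a positive measure with at most $q$ atoms which gives these functions the same integrals. Remove the $\nu$-null set of hyperplanes passing through some $x_j$. Apply the theorem to the functions

$$1,\qquad |a^Tz-b|,\qquad |a^Tx_j-b|,\qquad a\operatorname{sgn}(a^Tx_j-b)\qquad(1\le j\le N+1).$$

These are $q=(n+1)(N+1)+2$ scalar functions. Replacing $\nu$ in (2.1) by the atomic measure, we obtain a function $F$ as in Lemma 1, with at most $q$ terms and $M\le C$, such that

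$$F(x_j)=0,\qquad\nabla F(x_j)=0,\qquad F(z)=-\kappa t^2.$$

If $q\le m$, then $F/C$ is a simple member of $\mathcal F_m$ consistent with all the answers. On it the error of the method is at least $C^{-1}(N+1)^{-2/n}$. So either $q>m$ or this quantity is at most $\varepsilon$, and (2.2) follows. ∎

This proof chooses the constraints after the evaluation points, so it does not apply to randomized methods. For those we hide a well among random oscillations.

Let $k$ be a large integer, and put $a_b=(1,b/k)\in R^n$ for $b\in\{1,\dots,k\}^{n-1}$. The $k^n$ frequencies $\omega=ja_b$, with integers $k<j\le2k$, have mutual distances at least $1$ and coordinates at most $2k$. Define the unit vectors

$$u(x)=k^{-n/2}\big(\cos\omega^Tx,\ \sin\omega^Tx\big)_\omega\in R^{2k^n}.$$

Let $Z=\Omega\cap k^{-1}\mathbb Z^n$, so that $|Z|\ge k^n$.

**Lemma 3.** *There is a constant $B$, depending only on $n$, such that*

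$$\sum_{z\in Z}(v^Tu(z))^2\le B\|v\|^2\qquad\text{for all } v. \tag{2.3}$$

*Proof.* Write $v^Tu(x)=k^{-n/2}\operatorname{Re}\sum\alpha_\omega e^{i\omega^Tx}$, where $\sum|\alpha_\omega|^2=\|v\|^2$. Fix a Schwartz function $\phi$ with $|\phi|\ge1$ on $\Omega$ whose Fourier transform is supported in the open ball of radius $1/2$. Put $S(x)=\phi(x)\sum\alpha_\omega e^{i\omega^Tx}$.

The terms of $S$ have disjoint spectra, so $\|S\|_{L^2}^2=\|\phi\|_{L^2}^2\|v\|^2$. The spectrum of $S$ lies in $(-\pi k,\pi k)^n$. Parseval's identity therefore gives

$$\sum_{z\in k^{-1}\mathbb Z^n}|S(z)|^2=k^n\|S\|_{L^2}^2.$$

Thus (2.3) holds with $B=\|\phi\|_{L^2}^2$. ∎

**Theorem 2.** *Suppose $m\ge C\varepsilon^{-(5n-1)/(2n+6)}$. A randomized method of cost $N$ which succeeds with probability at least $2/3$ on each simple member of $\mathcal F_m$ satisfies*

$$N\ge\frac{\varepsilon^{-2n/(n+3)}}{C\log(1/\varepsilon)}. \tag{2.4}$$

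*Proof.* (i) *The random problem.* Let $\zeta=(\zeta_{jb},\zeta'_{jb})$ be a standard Gaussian vector in $R^{2k^n}$. For $A=C\sqrt{\log k}$ with $C$ large, the following holds with probability at least $0.9$:

$$|\zeta^Tu(x)|\le\frac A8\ \ (x\in\Omega),\qquad \Big|\sum_j j^2(\zeta_{jb}\cos jt+\zeta'_{jb}\sin jt)\Big|\le\frac A8k^{5/2}\ \ (\text{all }b,t). \tag{2.5}$$

Indeed, at a fixed argument these are centered normal variables, of variance $1$ and at most $16k^5$ respectively. Take a union bound over grids of spacing $k^{-C}$, and pass to other arguments by using $\|\zeta\|\le Ck^{n/2}$.

For any vector $\xi=(\xi_{jb},\xi'_{jb})$ put

$$\psi_b(t)=t^2+\frac1{5Ak^{5/2}}\sum_j(\xi_{jb}\cos jt+\xi'_{jb}\sin jt),\qquad\Lambda=\tfrac15k^{-(n+3)/2}.$$

Then

$$k^{1-n}\sum_b\big[\psi_b(a_b^Tx)-(a_b^Tx)^2\big]=\frac\Lambda A\,\xi^Tu(x). \tag{2.6}$$

Let $\bar\psi_b$ be the piecewise linear interpolant of $\psi_b$ on $[-2n,2n]$, with $O(\Lambda^{-1/2})$ equally spaced knots and mesh at most $\sqrt\Lambda/4$. Define $F_\xi$ as the left side of (2.6) with $\bar\psi_b$ in place of $\psi_b$.

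Take $\xi=\zeta-Au(z)$ with $z\in Z$, and suppose (2.5) holds. The vector $Au(z)$ contributes at most $4Ak^{3-n/2}\le4Ak^{5/2}$ to the second sum in (2.5). Hence $1\le\psi_b''\le3$. The trigonometric part of $\psi_b$ has mean zero and second derivative at most $1$ in modulus, so it and its derivative are bounded.

It follows that $\bar\psi_b$ is a bounded affine function plus a combination of terms $|t-t_l|$, where the $t_l$ are the interior knots and the coefficients are positive with bounded sum. By Lemma 1, $F_\xi/C_*$ is simple for a constant $C_*$. It has at most

$$Ck^{n-1}\Lambda^{-1/2}\le Ck^{(5n-1)/4}$$

constraints. Choose the largest $k$ with $\Lambda/8\ge C_*\varepsilon$. Then $k$ is of order $\varepsilon^{-2/(n+3)}$, and the number of constraints is at most $m$.

(ii) *What success implies.* The interpolation error is at most $\Lambda/32$. By (2.5) and (2.6),

$$|F_\xi(x)+\Lambda u(z)^Tu(x)|\le5\Lambda/32\qquad(x\in\Omega).$$

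Success gives $F_\xi(\hat x)\le F_\xi(z)+\Lambda/8$, and therefore

$$u(z)^Tu(\hat x)\ge1/2. \tag{2.7}$$

So (2.7) has probability at least $0.6$ for every $z$. On the other hand, by Lemma 3 a given $\hat x$ satisfies (2.7) for at most $4B$ points $z$.

(iii) *The information obtained.* We use a change of measure familiar from adaptive sensing [13]. The constraint hyperplanes do not depend on $\xi$. Thus each evaluation reveals at most $n+1$ linear functionals of $\xi$, and these are defined for every $\xi$.

We may assume $q=(n+1)N\le2k^n$, since otherwise (2.4) holds. After orthogonalization, and after adding observations if necessary, the method observes $v_1^T\xi,\dots,v_q^T\xi$. Here the $v_l$ are orthonormal, and each is determined by the earlier observations and the random choices of the method.

Let $P_0$ be the law of the observations and random choices when $\xi=\zeta$, and let $P_z$ be their law when $\xi=\zeta-Au(z)$. Given the past, the $l$-th observation is normal with variance $1$. Its mean is $0$ under $P_0$ and $-Av_l^Tu(z)$ under $P_z$. The chain rule for relative entropy and Lemma 3 give

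$$\frac1{|Z|}\sum_z{\rm KL}(P_0\,\|\,P_z)=\frac{A^2}{2|Z|}\,E_0\sum_{l=1}^q\sum_z(v_l^Tu(z))^2\le\frac{A^2Bq}{2|Z|}.$$

Average the probability of (2.7) over $z$, and apply the inequalities of Pinsker and Jensen. We obtain

$$0.6\le\frac{4B}{|Z|}+\Big(\frac{A^2Bq}{4|Z|}\Big)^{1/2}.$$

Hence $q\ge k^n/(C\log k)$, which is (2.4). ∎

For $n\ge2$ one has $(5n-1)/(2n+6)<n/2$, so Theorem 2 applies when $m\ge\varepsilon^{-n/2}$. The class $\mathcal F_m$ also contains all unconstrained problems with $\|f\|_{C^s}\le1$. For these, randomized methods need $C^{-1}\varepsilon^{-n/s}$ evaluations [3, 4], because a well of depth $2\varepsilon$ can be placed in any of that many disjoint balls. This proves the lower bounds in (1.5) and (1.6).

## § 3. The Algorithms and Their Analysis

The deterministic upper bound follows from a standard argument.

**Theorem 3.** *For every $m$, $N_{\rm det}\le C\varepsilon^{-n/2}\log(1/\varepsilon)$.*

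*Proof.* $F$ is a maximum of functions whose Hessians are bounded by $C$. Divide $\Omega$ into $O(\varepsilon^{-n/2})$ cubes of side at most $C^{-1}\sqrt\varepsilon$. On a cube with center $y$, the function $F(x)+C\|x-y\|^2$ is convex and differs from $F$ by at most $\varepsilon/2$.

In fixed dimension, a Lipschitz convex function on a cube can be minimized deterministically within $\varepsilon/2$ from $O(\log(1/\varepsilon))$ values [3, 14]. Do this on every cube and return the best point. ∎

We turn to the randomized algorithm. Since $\max(0,-c)=(|c|-c)/2$, we may change $f$ and the $\mu_i$ and write

$$F=f+\sum_{i}\mu_i|c_i|,\qquad\|f\|_{C^s}\le C,\qquad\sum\mu_i\le1. \tag{3.1}$$

Let $\mathcal C$ be the set of polynomials of degree at most $d$ satisfying (1.3). Divide $\Omega$ into cubes $U$ of side $h$, and let $W$ be the cube concentric with $U$ of side $7nh$. Choose the constant $h$ so small that, for every $p\in W$, the ball of radius $2\operatorname{diam}W$ about $p$ lies in $\Omega'$ and on this ball

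$$\|\nabla c(x)-\nabla c(p)\|\le\frac{\|\nabla c(p)\|}{28n^2}\qquad\text{whenever } c\in\mathcal C,\ c(p)=0. \tag{3.2}$$

This is possible by (1.3). The number of cubes is a constant. Put

$$L=\log(1/\varepsilon),\qquad\eta=\varepsilon^2/m,\qquad k=\lceil(C_1/\varepsilon)^{1/\sigma}\rceil,\qquad\Delta=6nh/K,$$

where $K$ is the least power of $2$ for which $\Delta\le\eta^{C_2}$. The constants $C_0,\dots,C_3$ are chosen large in the proofs. Steps 1–6 below are performed for each cube $U$.

1. Draw $z$ uniformly from $U$. For $j=1,\dots,n$ define the sets of test points
$$V_j^\pm=\Big\{z\pm3nh\,e_j+h\sum_{i\ne j}v_ie_i:\ v_i\in\{-1,0,1\}\Big\}.$$
The *type* of a polynomial is the least $j$ such that it is positive on one of $V_j^+,V_j^-$ and negative on the other. If there is no such $j$, it has no type.

2. On the $j$-th coordinate line through $z$ take the nodes $x_l=z+(l\Delta-3nh)e_j$, $0\le l\le K$. (The index $j$ is suppressed.) Let $q_l$ be the polynomial of degree at most $d$ interpolating $F$ at the points $x_l+\Delta^3\alpha$, where $\alpha$ runs through the multi-indices with $|\alpha|\le d$. It is computed only when needed. For $1\le l\le K$ put
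$$Q_l=\tfrac12(q_l-q_{l-1}),\qquad w_l=\partial_jq_l(x_l)-\partial_jq_{l-1}(x_{l-1})+C_0\Delta,\qquad w=\sum_lw_l.$$
Call $(j,l)$ *accepted* if $\|Q_l\|_\infty\ge\sqrt\Delta$ and $Q_l$ has type $j$.

3. Define a random polynomial $g$ as follows. Choose $j$ uniformly, and then choose $l$ with probability $w_l/w$ by repeated bisection. Put $g=nwQ_l/w_l$ if $(j,l)$ is accepted, and $g=0$ otherwise. If a nonpositive weight is met during the bisection, put $g=0$.

4. Take a grid $X\subset U$ of $O(\varepsilon^{-n})$ points, fine enough that $\min_XF\le\min_UF+\varepsilon/3$. Draw $\lceil C_3kL\rceil$ independent copies of $g$. Divide $X$ into classes by the signs of these copies and of the $O(k)$ affine functions which cut $U$ into $k^n$ equal subcubes.

5. In each class choose $O(1)$ points $y_a$ such that, for every $x$ in the class, there are coefficients $|\lambda_a(x)|\le1$ for which
$$\mathcal R\phi(x):=\phi(x)-\sum_a\lambda_a(x)\phi(y_a)$$
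vanishes on all polynomials $\phi$ of degree less than $s$. Evaluate $F$ at the $y_a$.

6. Draw $M=\lceil k^nL\rceil$ further independent copies $g_1,\dots,g_M$ of $g$, and put
$$\hat F(x)=\sum_a\lambda_a(x)F(y_a)+\frac1M\sum_{\nu=1}^M\mathcal R|g_\nu|(x),\qquad x\in X. \tag{3.3}$$

7. Return the point with the least value of $\hat F$ among all the grids.

The sum of the $w_l$ over consecutive indices telescopes, so it is determined by two interpolants. One copy of $g$ therefore costs $O(\log K)=O(\log(m/\varepsilon))$ evaluations.

Step 5 is always possible. Regard the points of a class as linear functionals on the polynomials of degree less than $s$. Choose among them a basis of their span whose determinant has the largest modulus. Cramer's rule then gives $|\lambda_a|\le1$.

The first lemma shows that the types assign each relevant constraint to one line.

**Lemma 4.** *Let $c\in\mathcal C$. If $c$ vanishes somewhere in $U$, then it has a type. If it has type $j$, then $|\partial_jc|\ge\gamma/(28n)$ on $W$, and $c$ has exactly one zero between $x_0$ and $x_K$ on the $j$-th line.*

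*Proof.* Suppose $c(p)=0$ with $p\in W$, and put $a=\nabla c(p)$. Since $\operatorname{diam}W=7n^{3/2}h$, (3.2) gives

$$|c(x)-a^T(x-p)|\le\frac{h\|a\|}{4\sqrt n}\qquad(x\in W). \tag{3.4}$$

If $p\in U$, choose $j$ with $|a_j|$ largest. For $v\in V_j^\pm$,

$$\pm\operatorname{sgn}(a_j)\,c(v)\ge h|a_j|\big[(3n-1)-2(n-1)-\tfrac14\big]>0.$$

Hence $c$ has a type.

Now let $c$ have type $j$, say $c>0$ on $V_j^+$. Since $x_0\in V_j^-$ and $x_K\in V_j^+$, there is a zero $p$ between them. Apply (3.4) at the point of $V_j^+$ with $v_i=-\operatorname{sgn}a_i$. This gives

$$\sum_{i\ne j}|a_i|\le6n|a_j|+\|a\|/4.$$

Thus $|a_j|\ge\|a\|/(14n)$. The bound on $\partial_jc$ follows from (3.2) and $\|a\|\ge\gamma$, and it makes the zero unique. ∎

Several surfaces may pass between two neighboring nodes, and the algorithm cannot separate them. The next lemma shows that, on a random line, such constraints have almost the same sign throughout $W$. Let $\pi_j$ be the projection along $e_j$. For $c,c'\in\mathcal C$ and $0\le\delta\le1$ put

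$$T_j(c,c',\delta)=\{x\in W:\ |c(x)|,|c'(x)|\le\delta,\ \ \partial_jc(x),\partial_jc'(x)\ge-\delta\},$$

$$D(c,c')=\max_{x\in W}\max\{0,\min(c(x),-c'(x))\}.$$

**Lemma 5.** *There is a constant $\theta>0$ such that*

$$D(c,c')\cdot\operatorname{vol}_{n-1}\pi_jT_j(c,c',\delta)\le C\delta^\theta. \tag{3.5}$$

*Proof.* First let $\delta=0$, and suppose $\pi_jT_j$ contains a ball of positive radius. We show that $D(c,c')=0$.

By (1.3) both zero sets are smooth hypersurfaces near $W$. By Sard's theorem, their points with $\partial_jc=0$, respectively $\partial_jc'=0$, project to a null set. So the part of $T_j$ where both derivatives are positive is a semialgebraic set of dimension $n-1$. It contains a piece of hypersurface which is open in both zero sets.

At a point $p$ of this piece the two gradients are positive multiples of one unit vector $e$. Consider the cylinder centered at $p$, with axis $e$, whose radius and half-height equal $\operatorname{diam}W$. It contains $W$. By (3.2), each zero set in this cylinder is an analytic graph over the base, and its polynomial is positive above the graph and negative below it. The graphs agree on an open set, hence everywhere. Thus $D(c,c')=0$.

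Now consider all tuples $(c,c',\delta,y,t)$, with $0\le t\le1$, such that the closed ball of center $y$ and radius $t$ lies in $\pi_jT_j(c,c',\delta)$. They form a compact semialgebraic set. On it, $tD(c,c')$ and $\delta$ are continuous semialgebraic functions, and the first vanishes wherever the second does. These are the hypotheses of Łojasiewicz's inequality [15, Corollary 2.6.7], which gives

$$tD(c,c')\le C\delta^\theta.$$

Finally, by quantifier elimination, the boundary of $\pi_jT_j$ lies in an algebraic hypersurface of bounded degree. In a bounded region, the $t$-neighborhood of such a hypersurface has volume at most $Ct$ [16]. Therefore $\pi_jT_j$, if it has positive volume, contains a ball of radius $C^{-1}\operatorname{vol}_{n-1}\pi_jT_j$. This proves (3.5). ∎

**Lemma 6.** *With probability $1-O(\varepsilon)$ the point $z$ has the following property. The random polynomial $g$ always satisfies $\|g\|_\infty\le C$, and there is a polynomial $p$ of degree at most $d$ such that*

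$$\big|F(x)-f(x)-p(x)-E|g(x)|\big|\le C\eta\qquad(x\in U). \tag{3.6}$$

*Proof.* (i) *The exceptional events.* For $c\in\mathcal C$, the set $\{x\in W:|c(x)|\le t\}$ has volume at most $Ct$. Indeed, for small $t$ some partial derivative has modulus at least $C^{-1}$ at each of its points, and $c$ has at most $d$ intervals of monotonicity on a line.

Take $C_2\ge\max(4,4/\theta)$. By this estimate and Lemma 5, outside an event of probability

$$O(m\eta+m\Delta+m^2\Delta^\theta/\eta)=O(\varepsilon)$$

the following statements hold:

(a) $|c_i|>\eta$ at every test point, for every $i$.

(b) $|c_i|>\Delta^2$ at every node, for every $i$.

(c) If $c,c'\in\{\pm c_1,\pm c_2,\dots\}$ and the $j$-th line meets $T_j(c,c',C\Delta)$, then $D(c,c')\le\eta$.

(ii) *The jumps.* Fix $j$. Let $S_l$ be the set of $i$ for which $c_i$ has opposite signs at $x_{l-1}$ and $x_l$. For $i\in S_l$, choose $\tilde c_i=\pm c_i$ positive at $x_l$. Put

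$$G_l=\sum_{i\in S_l}\mu_i\tilde c_i,\qquad\mu(S_l)=\sum_{i\in S_l}\mu_i.$$

By (b), no constraint changes sign on the interpolation points of $q_l$. Hence $q_l$ equals $\sum_i\mu_i\operatorname{sgn}(c_i(x_l))\,c_i$ plus the interpolant of $f$.

Since $s\ge d+1$, this interpolant differs by $O(\Delta^3)$ in norm from the Taylor polynomial of $f$ of degree $d$ at $x_l$. Taylor polynomials at neighboring nodes differ by $O(\Delta)$. Therefore $\|q_l\|_\infty\le C$ and

$$\|Q_l-G_l\|_\infty\le C\Delta,\qquad w_l=2\partial_jG_l(x_l)+C_0\Delta+O(\Delta). \tag{3.7}$$

For $i\in S_l$, the mean value theorem gives $|\tilde c_i(x_l)|\le C\Delta$ and $\partial_j\tilde c_i(x_l)\ge-C\Delta$. So for large $C_0$ we have $w_l>0$ and $w_l\ge2\partial_jG_l(x_l)$. By telescoping, $w\le C$.

(iii) *Constraints in one jump.* The same two inequalities and (c) give $D(\tilde c_i,\tilde c_{i'})\le\eta$ for all $i,i'\in S_l$. Thus, at each point of $W$, either all these polynomials are at least $-\eta$ or all are at most $\eta$. Consequently

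$$0\le\sum_{i\in S_l}\mu_i|c_i|-|G_l|\le2\eta\,\mu(S_l)\qquad\text{on }W. \tag{3.8}$$

By (a), all the $\tilde c_i$ with $i\in S_l$ have the same sign at each test point, and $|G_l|\ge\eta\mu(S_l)$ there. In particular they all have the same type, or all have none. If the type is $j$, Lemma 4 gives

$$\mu(S_l)\le C\,\partial_jG_l(x_l)\le C\min\{w_l,\|G_l\|_\infty\}.$$

Suppose $\|Q_l\|_\infty\ge\sqrt\Delta$. Then (3.7) gives $\mu(S_l)\ge\sqrt\Delta/2$ and $\|Q_l\|_\infty\le2\mu(S_l)$. Since $\eta\sqrt\Delta/2>C\Delta$, the polynomial $Q_l$ has the same signs as $G_l$ at the test points. We draw two conclusions.

If $(j,l)$ is accepted, then $S_l$ is nonempty and consists of constraints of type $j$, and $\|Q_l\|_\infty\le Cw_l$. This proves $\|g\|_\infty\le C$.

If $S_l$ contains a constraint of type $j$ and $(j,l)$ is not accepted, then $\|Q_l\|_\infty<\sqrt\Delta$. Hence $\mu(S_l)\le C\sqrt\Delta$.

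(iv) *Summation.* By step 3, $E|g|$ is the sum of $|Q_l|$ over the accepted pairs. By Lemma 4, a constraint of type $j$ belongs to exactly one $S_l$ on the $j$-th line. So there are at most $m$ pairs of the two kinds just described. By (3.7) and (3.8),

$$\Big|E|g|-\sum_{c_i\text{ has a type}}\mu_i|c_i|\Big|\le2\eta+Cm\sqrt\Delta\le C\eta\qquad\text{on }U.$$

A constraint without a type does not vanish in $U$, so its term in (3.1) is a polynomial there. Let $p$ be the sum of these terms. ∎

**Theorem 4.** *For every $m\ge1$ and every $F\in\mathcal F_m$, the algorithm succeeds with probability $1-O(\varepsilon)$. Its cost is at most*

$$C\varepsilon^{-n/\sigma}\log^{n-1}(1/\varepsilon)\,\log(m/\varepsilon).$$

*Proof.* Fix a cube $U$ and a point $z$ as in Lemma 6. Suppose $x,y\in X$ and

$$\Pr[\operatorname{sgn}g(x)\ne\operatorname{sgn}g(y)]>1/k.$$

Then $x$ and $y$ fall into the same class in step 4 with probability at most $e^{-C_3L}$. There are $O(\varepsilon^{-2n})$ pairs. For large $C_3$, with probability $1-O(\varepsilon)$ no class contains such a pair. Fix such a division into classes.

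Let $x\in X$. If $g$ has the same sign at $x$ and at all the $y_a$ of its class, then $\mathcal R|g|(x)=0$, because $\deg g<s$. The contrary event has probability at most $C/k$. On that event $g$ vanishes in a subcube containing the class, so $|g|\le C/k$ on this subcube. Hence

$$\big|\mathcal R|g|(x)\big|\le C/k,\qquad E\big(\mathcal R|g|(x)\big)^2\le C/k^3. \tag{3.9}$$

Bernstein's inequality and a union bound show that, with probability $1-O(\varepsilon)$, for all $x\in X$

$$\Big|\frac1M\sum_\nu\mathcal R|g_\nu|(x)-E\,\mathcal R|g|(x)\Big|\le C\Big(\sqrt{\frac L{k^3M}}+\frac L{kM}\Big)\le Ck^{-(n+3)/2}.$$

Moreover $\mathcal Rp=0$, and Taylor's formula gives $|\mathcal Rf|\le Ck^{-s}$. By (3.3) and (3.6),

$$|F(x)-\hat F(x)|\le C\big(k^{-s}+k^{-(n+3)/2}+\eta\big)\le\varepsilon/3$$

when $C_1$ is large. The number of cubes is a constant, so with probability $1-O(\varepsilon)$ this holds on all the grids. Step 7 then succeeds.

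It remains to count the evaluations. A family of $t$ polynomials of bounded degree in $n$ variables realizes $O(t^n)$ sign vectors [17]. So step 5 uses $O((kL)^n)$ evaluations. Steps 4 and 6 use $O(k^nL\log(m/\varepsilon))$. Since $n\ge2$ and $k^n\le C\varepsilon^{-n/\sigma}$, the bound follows. ∎

Theorems 1–4 establish (1.5) and (1.6). We add two remarks on their scope.

First, only evaluations are counted. The auxiliary work on the grids, and the constants, grow rapidly with $n$, and no practical efficiency is claimed. The precision required is moderate. Errors of size $\Delta^{3d+1}$ in the values of $F$ change each $q_l$ by $O(\Delta)$ and leave the proof intact, so $O(\log(m/\varepsilon))$ digits suffice.

Second, it is essential that (0.1) adds the violations. Suppose the largest violation is penalized instead. For a grid $Y$ of spacing $t$ covering $\Omega'$, linear constraints then give, up to normalization, the function

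$$-\|x\|^2+\max_{y\in Y}\big(2y^Tx-\|y\|^2+C\big)=C-\operatorname{dist}(x,Y)^2.$$

This is at least $C-nt^2/4$. Deleting the grid points within $\sqrt n\,t$ of a point $z$ lowers the value at $z$ to at most $C-nt^2$, and changes the function only within $2\sqrt n\,t$ of $z$. With $t=C\sqrt\varepsilon$, a method must find one among $C^{-1}\varepsilon^{-n/2}$ disjoint balls. This takes order $\varepsilon^{-n/2}$ evaluations even with randomization.

## § 4. Conclusion

The algorithm of [1] is deterministic, and its filled function is computed from $F$. Suppose its local solver is also deterministic and uses only values and gradients of $F$ in $\Omega'$. Then Theorem 1 applies to it, and to every variant with another filled function, parameter rule or set of initial points. All of them need order $\min\{m,\varepsilon^{-n/2}\}$ evaluations to minimize some concave quadratic problem with linear constraints over $\Omega$. Solvers which evaluate the $c_i$ separately are outside this model.

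Randomization gives a real improvement for regular polynomial constraints and a smooth objective. When $m\ge\varepsilon^{-n/2}$ is polynomial in $1/\varepsilon$, the deterministic exponent gains nothing from more than two derivatives of $f$. The randomized exponent improves up to $(n+3)/2$ derivatives and no further. We have not determined the logarithmic factors, the exact order for small $m$, or the randomized exponent for singular or nonpolynomial constraints.
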